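# Sharp Escape-Risk Rates for Logarithmic Adaptation Laws under Nondegenerate Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The escape risk of an adaptive controller is the probability that the error reaches a given level at some time after $t$. This paper shows how its decay is limited by the speed of adaptation at small errors. The setting is regulation of a fully actuated Itô system whose noise has constant covariance, vanishes at the origin, and is otherwise nondegenerate. Consider any time-invariant, equilibrium-preserving controller that starts from destabilizing weights and, with positive probability, regulates the plant with bounded weights. If the weights move at speed $O(\log^{-q}(1/\|x\|))$ with $1<q<3$, then the risk, averaged over an arbitrarily short interval of plants, is at least $\exp(-Ct^{(3-q)/(1+q)})$ for large $t$. This holds for any number of weights. For plants of linear growth, a single adaptive gain attains this order. It also attains the best constant, which is found in closed form, for scalar plants. In higher dimensions the constant is optimal among scalar damping controllers, under an explicit condition on the linearization. At $q=1$, two convergent weights give exponential decay for plants of linear growth.

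## I. Introduction

Lyapunov methods can regulate a stochastic system without a known bound on the noise intensity [2]. Almost sure convergence, however, does not say how long one must wait before further large errors become unlikely.

Akbari, Nino, Patil, and Dixon [1] address this question for
$$\mathrm dx=(f(x)+g_1(x)u)\,\mathrm dt+g_2(x)\Sigma\,\mathrm d\omega ,$$
where $f$, $g_2$, and $\Sigma$ are unknown. Their controller uses three deep neural networks, one of which learns a scalar damping gain that offsets the diffusion. For a Lyapunov function satisfying $\mathcal LV\le -cV+b$ on $\{V<\bar V\}$, they state the bound
$$\mathrm P\Big(\sup_{r\ge t}V_r\ge\lambda\Big)\le \frac{V_0}{\bar V}+\frac{V_0}{\lambda}\mathrm e^{-ct}+\frac{b}{c\lambda}.\tag{1}$$
For $b=0$, this is a classical supermartingale estimate [3]. The question considered here is whether a better adaptive design can remove the constant terms and keep the exponential one. There are three obstacles, of which the first two are elementary.

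- *Persistent noise.* For $b>0$, (1) is false in general. The process $\mathrm dx=-x\,\mathrm dt+\mathrm d\omega$ with $x(0)=0$ satisfies $\mathcal Lx^2=-2x^2+1$ and is almost surely unbounded. More generally, if the drift is bounded near the origin and the noise does not vanish there, then $\mathcal L\exp(w^\top x)\ge1$ on a small ball for a suitable vector $w$. That ball is left almost surely after any given time.
- *Forgetting.* Let $\mathrm dx=(1-k)x\,\mathrm dt+x\,\mathrm d\omega$ and $\dot k=x^2-\varsigma k$, with $\varsigma>0$ and $x(0)\neq0$. If eventually $|x|<\lambda$, then $\limsup k\le\lambda^2/\varsigma$. For $\lambda^2<\varsigma/2$ this forces $\log|x|\to\infty$, so the risk is again one.
- *Stalled adaptation.* With vanishing noise and no forgetting, the risk can tend to zero. But noise can make the error very small while the weights are close to the stability boundary. Learning then nearly stops, and the error may return much later.

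This paper quantifies the third obstacle. Its mechanism is related to on–off intermittency [4] and to the critical behavior of adaptive loops described in [5]. Monotone adaptive gains are classical [6], and exponential decay has been obtained for deterministic plants by weighting the error with a growing function of time [7]. Recent impossibility results such as [8] concern whether stabilization is possible at all. A sharp polynomial exponent for an all-future exit probability appears in [9], for stochastic approximation, where the lower bound comes from heavy-tailed noise. None of these works gives the optimal decay of the escape risk for a class of update laws.

The contributions are as follows. They assume constant covariance and nondegenerate vanishing noise.

1. A lower bound is proved for equilibrium-preserving controllers that need to adapt, can succeed, and update at speed $O(\log^{-q}(1/\|x\|))$ (Theorem 1). For generic values of a drift parameter, it excludes exponential decay when $q>1$. It excludes every stretched exponential for the smooth, equilibrium-preserving, forgetting-free form of the controller in [1].
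2. For $1<q<3$ and plants of linear growth, one adaptive gain attains the order of the lower bound (Theorem 2). The constants also match for scalar plants, and for scalar damping under an explicit condition in higher dimensions (Corollary 2).
3. For plants of linear growth, a continuous time-invariant law with $q=1$ has convergent weights and exponentially decaying risk (Theorem 3).

The proofs use the corrected logarithmic radius from the theory of Lyapunov exponents [10], [11], and the change-of-measure principle familiar from [12]. The extremal escape path is a collision orbit of $y''=-qy^{-q}$. The same orbit serves as the test function for the upper bound.

## II. Notation

The Euclidean norm is $\|\cdot\|$, and $A^+=A^\top(AA^\top)^{-1}$ for a matrix of full row rank. Write $z_\pm=\max(\pm z,0)$. Positive constants $c,C$ may change from line to line. A continuous local martingale $N$ with $N_0=0$ satisfies [13, Ch. IV]
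$$\mathrm P\big(\exists t:\ N_t\ge z,\ \langle N\rangle_t\le V\big)\le \mathrm e^{-z^2/(2V)},\qquad z,V>0.\tag{2}$$

Define the continuous function
$$m(x)=\frac1{\log(\mathrm e+1/\|x\|)},\qquad m(0)=0 .$$
Then $0\le m<1$, and $\min(\|x\|,1)\le C_q\,m(x)^q$ for every $q>0$. For $1<q<3$, put
$$\alpha=\frac2{1+q}\in(\tfrac12,1),\qquad \beta=2\alpha-1=\frac{3-q}{1+q},$$
$$I_q=\frac{(q+1)^2}{q(3-q)}\left(\frac{2B_q^2}{q(q-1)}\right)^{\frac{q-1}{q+1}},\qquad B_q=\mathrm B\Big(\frac12+\frac1{q-1},\frac12\Big),\tag{3}$$
where $\mathrm B$ is Euler's beta function.

## III. Dynamics and Control Objective

Consider the family of plants
$$\mathrm dx=(f(x)+ax+g_1(x)u)\,\mathrm dt+G(x)\,\mathrm d\omega,\qquad x(0)\in\mathbb R^n\setminus\{0\}.\tag{4}$$
Here $\omega$ is a standard vector Wiener process, $G=g_2\Sigma$ with $\Sigma$ constant, and $g_1$ is known and has full row rank. The unknown number $a$ perturbs the nominal drift $f$. Let $G_0(x)$ be the linear part of $G$ at the origin.

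**Assumption 1.** The functions $f$ and $G$ are $\mathcal C^2$ and vanish at the origin. Both $G(x)$ and $G_0(x)$ have rank $n$ for all $x\ne0$.

**Assumption 2** (used only for upper bounds). There is an unknown constant $C$ with $\|f(x)\|+\|G(x)\|\le C\|x\|$.

Let $\mathrm P_a$ be the closed-loop law. The objective is fast decay of the escape risk
$$\vartheta_a(t,\lambda)=\mathrm P_a\big(\|x(r)\|\ge\lambda\text{ for some }r\ge t\big).$$
Only times before a possible explosion are counted, which strengthens the lower bounds.

Three quantities are attached to the linear system $\mathrm dx=Ax\,\mathrm dt+G_0(x)\,\mathrm d\omega$, whose generator is denoted by $\mathcal L_A$. Identify functions on the unit sphere with functions that are homogeneous of degree zero. For $n\ge2$, $\mathcal L_A$ is elliptic on the sphere and has a unique invariant probability $\pi_A$. By Schauder theory and the Fredholm alternative, for each $F\in\mathcal C^{1/2}$ the equation
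$$\mathcal L_A\chi=F-\pi_A(F)\tag{5}$$
has a unique solution $\chi\in\mathcal C^{2,1/2}$ with zero surface mean. The isomorphism $(\chi,c)\mapsto\mathcal L_A\chi+c$ depends polynomially on $(A,G_0)$. Hence $\chi$ and $\pi_A(F)$ depend smoothly on $(A,G_0,F)$. For $n=1$, every $F$ used below is constant, and $\chi=0$.

Solve (5) with $F=\mathcal L_A\log\|x\|$ and set $Y_A=\chi-\log\|x\|$. Define
$$\Lambda(A)=\pi_A(F),\qquad \sigma^2(A)=\pi_A\big(\|G_0^\top\nabla Y_A\|^2\big),\qquad J(A)=\pi_A\big(\|G_0^+x\|^2\big).$$
These are the top Lyapunov exponent, the variance rate of $\log\|x\|$, and the Fisher information rate for $a$. By construction,
$$\mathcal L_AY_A=-\Lambda(A),\qquad x^\top\nabla Y_A=-1 .$$
The second identity and the Cauchy–Schwarz inequality give $J\sigma^2\ge1$. Adding $aI$ to $A$ adds $a$ to $\Lambda$ and leaves $Y_A$, $\sigma$, and $J$ unchanged.

## IV. Control Design

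### A. Controller Class

A controller has the form
$$u=g_1(x)^+\kappa(x,\theta),\qquad\dot\theta=h(x,\theta),\qquad\theta\in\mathbb R^p,\tag{6}$$
where $p$ is arbitrary, $\kappa$ is $\mathcal C^2$, $\kappa(0,\theta)=0$, and $h$ is locally Lipschitz on $\{x\ne0\}$. Put $A(\theta)=Df(0)+\partial_x\kappa(0,\theta)$. Write $\Lambda(\theta)$, $\sigma(\theta)$, and $J(\theta)$ for the values at $A(\theta)$.

**Definition 1.** The controller has *order $q$* if, for every compact $K\subset\mathbb R^p$,
$$\sup_{\theta\in K}\|h(x,\theta)\|=O(m(x)^q)\quad\text{as }x\to0 .$$
It has *rate* $\gamma>0$ at this order if, in addition, for every such $K$,
$$\limsup_{x\to0}\ \sup_{\theta\in K}\ m(x)^{-q}\,|\nabla\Lambda(\theta)^\top h(x,\theta)|\le\gamma .$$
It uses *scalar damping* if $\partial_x\kappa(0,\theta)=-k(\theta)I$.

For scalar damping, the rate condition says $|\dot k|\le(\gamma+o(1))m^q$, and $\sigma$ and $J$ depend only on the plant. When $n=1$, every controller uses scalar damping.

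If $h$ is locally Hölder and $h(0,\theta)=0$, the controller has every order. An example is the controller of [1] with zero reference, smooth activations, no forgetting or projection, and first and third networks that vanish at $x=0$. Bias-free swish networks have this last property. The second network, the depths, and the widths are unrestricted.

### B. Adaptive Update Laws

Both proposed controllers use $\kappa=-kx$, with $k(0)$ arbitrary and $\gamma>0$. For $1<q<3$, the update law is
$$\dot k=\gamma\,m(x)^q .\tag{7}$$
It has order $q$ and rate $\gamma$. The second law is
$$\dot k=\gamma\,(m(x)-\nu)_+,\qquad\dot\nu=-\min\{\nu^2,m(x)\},\qquad\nu(0)=1.\tag{8}$$
It has order one. Neither law uses $f$, $G$, or $a$.

### C. Closed-Loop System

The coefficients of $\log\|x\|$ are bounded while $(x,\theta)$ is bounded. Thus $x$ does not reach zero, and the solution is unique up to explosion. Define
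$$Y=Y_{A(\theta)}(x),\qquad\eta=G^\top\nabla_xY,\qquad\zeta=G^+x .$$
Large $Y$ means a small error. Note that $G\zeta=x$ and $\zeta^\top\eta=-1$. By Girsanov's theorem and localization, on the event that a stopping time $\tau$ is finite and precedes explosion,
$$\frac{\mathrm{dP}_a}{\mathrm{dP}_0}\Big|_{\mathcal F_\tau}=\exp\Big(a\int_0^\tau\zeta^\top\mathrm d\omega-\frac{a^2}2\int_0^\tau\|\zeta\|^2\mathrm dt\Big).\tag{9}$$

**Lemma 1.** *Let Assumption 1 hold, let the controller have order $q$, and let $K$ be compact. The following hold while $\theta\in K$ and $0<\|x\|\le1$, with remainders that do not depend on $a$.*

*(a) The quantities $Y+\log\|x\|$, $\eta$, and $\zeta$ are bounded, and*
$$\mathrm dY=(-a-\Lambda(\theta)+\rho)\,\mathrm dt+\eta^\top\mathrm d\omega,\qquad\rho=\rho(x,\theta)=O(m^q).\tag{10}$$

*(b) For $W=\|\eta\|^2-\sigma^2(\theta)$ and for $W=\|\zeta\|^2-J(\theta)$, there is a function $\chi(x,\theta)$, homogeneous of degree zero in $x$, such that $\chi$ and $G^\top\nabla_x\chi$ are bounded and*
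$$\mathrm d\chi=(W+O(m^q))\,\mathrm dt+\nabla_x\chi^\top G\,\mathrm d\omega .\tag{11}$$

*If $\kappa=-kx$ and Assumption 2 holds, the statements not involving $\zeta$ hold uniformly over all $x\ne0$ and all weights, with remainders $O(m^3)$.*

*Proof:* See the Appendix.

## V. Stability Analysis

### A. Lower Bound

The lower bound applies when adaptation is needed and can succeed.

**Assumption 3.** The initial weights satisfy $\Lambda(\theta(0))>0$. With positive $\mathrm P_0$-probability, the solution is global, $\theta$ is bounded, and $x\to0$.

A controller that regulates (4) with bounded weights for every real $a$ satisfies Assumption 3 once $f$ is replaced by $f+a_0x$, for any sufficiently large $a_0$.

The next two lemmas are proved in the Appendix.

**Lemma 2.** *Let Assumption 1 hold. Fix a compact $K$, a compact interval $\mathcal R\subset(0,\infty)$, and $\varepsilon>0$. There is $c>0$ with the following property. For $|a|\le1$, from any state with $\theta\in K$ and $\|x\|\in\mathcal R$, any prescribed radius in $\mathcal R$ is reached before $\theta$ moves by $\varepsilon$, with probability at least $c$.*

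**Lemma 3.** *For $1<q<3$, the problem*
$$y''=-qy^{-q},\qquad y(0)=y(1)=0,$$
*has a solution that is positive on $(0,1)$ and symmetric about $1/2$. On $(0,1/2]$ it satisfies $cs^\alpha\le y(s)\le Cs^\alpha$ and $|y'(s)|\le Cs^{\alpha-1}$. Moreover,*
$$D:=\int_0^1y'^2=q\int_0^1y^{1-q},\qquad I_q=\frac{(q+1)^2}{2q^2}D .$$

Define
$$\Gamma(\theta)=\frac1{\sigma^2(\theta)}+\frac4{(q+1)^2}\Big(J(\theta)-\frac{q+1}{\sigma^2(\theta)}\Big)_+,\qquad\bar\Gamma=\sup_\theta\Gamma(\theta).$$
Since $J\sigma^2\ge1$, one has $\Gamma\le J$. Hence $\bar\Gamma\le\max_{\|x\|=1}\|G_0(x)^+x\|^2$, a bound that does not depend on the controller.

**Theorem 1.** *Let Assumptions 1 and 3 hold for a controller (6) of order $q\in(1,3)$ and rate $\gamma$. For all $\delta,\lambda>0$,*
$$\liminf_{t\to\infty}\ t^{-\beta}\log\int_{-\delta}^{\delta}\vartheta_a(t,\lambda)\,\mathrm da\ \ge\ -I_q\,\gamma^\alpha\,\bar\Gamma .\tag{12}$$
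*If only the order $q$ is assumed, the left side is still finite.*

*Proof:* The idea is to impose an escape path under a law that does not depend on $a$, observe how the weights respond, and then select the plants for which that path is most likely. Assume without loss of generality that $\delta\le1$.

*Step 1: Reaching nearly critical weights.* With positive $\mathrm P_0$-probability, $|\Lambda(\theta)|\le\delta/4$ at some time. Otherwise $\Lambda(\theta)>\delta/4$ at all times. On the event in Assumption 3, $\rho\to0$ and $\eta$ is bounded, so (10) would give $Y\to-\infty$. This contradicts $x\to0$.

Choose $R$ so that, with positive probability, such a time exists and $\|\theta\|\le R$ at the first one. Let $K=\{\|\theta\|\le R+2\}$. Only this compact set is used below. A controller of order $q$ has some finite rate on $K$, so the last assertion follows from the proof of (12).

By Lemma 2, for each large $\ell$ the set
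$$\mathcal Z=\{Y=\ell,\ \|\theta\|\le R+1,\ |\Lambda(\theta)|\le\delta/2\}$$
is hit with positive $\mathrm P_0$-probability. At the hitting time, the minimum of (9) over $|a|\le\delta$ is positive. By the strong Markov property, it suffices to bound $\int\vartheta_a\,\mathrm da$ uniformly over initial states $(x_1,\theta_1)\in\mathcal Z$. The factor lost does not depend on $t$.

*Step 2: The reference law.* Fix $\varepsilon\in(0,1/4)$, then take $\ell$ large, and finally let $T\to\infty$. Constants $c,C,C_1$ do not depend on these three parameters. Constants $c_\varepsilon,C_\varepsilon$ may depend on the first two. Put
$$\phi(r)=(\gamma T^2)^{\alpha/2}\,y(r/T),\qquad v=-\phi'/q,\qquad d(r)=\min(r,T-r).$$
Let $r_0$ be the first time at which $\phi=\ell$, so that $c\ell^{1/\alpha}\le r_0\le C\ell^{1/\alpha}$. Start the system at time $r_0$, and let
$$\mathcal T=[r_0,T-r_0],\qquad\mathcal B=[\varepsilon T,(1-\varepsilon)T].$$
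Lemma 3 gives $cd^\alpha\le\phi\le Cd^\alpha$, $|v|\le Cd^{\alpha-1}$, and
$$v'=\gamma\phi^{-q},\qquad\int_{\mathcal T}v=0,\qquad\frac{(q+1)^2}2\int_{\mathcal T}v^2\le I_q\gamma^\alpha T^\beta .\tag{13}$$

Let $X=Y-\phi$. Stop when $|X|=\varepsilon\phi$, when $\|\theta-\theta_1\|=1$, or at the end of $\mathcal T$. Before stopping, $1/m=Y+O(1)$. Since $q\alpha=2-\alpha$, it follows that $\|\dot\theta\|+|\rho|\le Cd^{\alpha-2}$. This bound has integral at most $Cr_0^{\alpha-1}$. For large $\ell$, therefore,
$$\int\|\dot\theta\|\,\mathrm dr\le\varepsilon,\qquad|\Lambda(\theta)|\le\frac{3\delta}4,\qquad\Big|\frac{\mathrm d}{\mathrm dr}\Lambda(\theta)\Big|\le(1+C_1\varepsilon)v'.\tag{14}$$
In particular, the weights do not trigger the stopping rule.

Let $\mathrm Q$ be the law under which the drift of $x$ is $f+\kappa+a_rx+b_rG\eta$, where
$$b_r=-\frac{(q+1)v}{\sigma^2(\theta)}\mathbf 1_{\mathcal B},\qquad a_r=-\Lambda(\theta)+\rho-v\mathbf 1_{\mathcal B}-\phi'\mathbf 1_{\mathcal T\setminus\mathcal B}+\frac X{T-r}.$$
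Up to stopping, this is a Girsanov change with bounded integrand. It does not depend on $a$. From now on, $\omega$ denotes the Wiener process under $\mathrm Q$. Since $v+b_r\sigma^2=\phi'$ on $\mathcal B$, (10) becomes
$$\mathrm dX=\Big(-\frac X{T-r}+b_r(\|\eta\|^2-\sigma^2)\Big)\mathrm dr+\eta^\top\mathrm d\omega .$$
Consequently,
$$X_r=(T-r)\int_{r_0}^r\frac{\eta^\top\mathrm d\omega_s}{T-s}+(T-r)\int_{r_0}^r\frac{b_s(\|\eta\|^2-\sigma^2)}{T-s}\,\mathrm ds.\tag{15}$$

*Step 3: The state follows the profile.* Let $L=2^jr_0$ with $j\ge0$. On each of the at most two intervals where $d\in[L,2L]$, Doob's inequality bounds the expected squared supremum of the first term in (15) by $CL$. The probability that this term ever exceeds $\varepsilon\phi/3$ in absolute value is therefore at most
$$C\varepsilon^{-2}\sum_{j\ge0}(2^jr_0)^{1-2\alpha}.$$
This is at most $1/4$ for large $\ell$.

Let $\Xi$ be the supremum of $|\int_{r_0}^rW\,\mathrm ds|$ up to stopping, over both choices of $W$ in Lemma 1(b). The drift $a_rx$ does not affect (11), and $b_rG\eta$ adds $O(|b_r|)$. Thus
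$$\mathrm E_{\mathrm Q}\Xi\le C(1+\sqrt T+T^\alpha),$$
and $\Xi\le T^{(1+\alpha)/2}$ with probability tending to one.

Integration by parts gives, pathwise, for any $w$ of bounded variation and any time interval before stopping,
$$\Big|\int wW\,\mathrm dr\Big|\le2\big(\sup|w|+\operatorname{Var}w\big)\,\Xi ,\tag{16}$$
where $\operatorname{Var}$ denotes total variation. The second term in (15) vanishes before $\varepsilon T$. Afterwards, (16) bounds it by $C_\varepsilon(T-r)T^{\alpha-2}\Xi$, whereas $\phi\ge c_\varepsilon(T-r)T^{\alpha-1}$. Hence the event
$$E=\big\{|X|<\varepsilon\phi\text{ on }\mathcal T,\ \ \Xi\le T^{(1+\alpha)/2}\big\}$$
satisfies $\mathrm Q(E)\ge1/2$ for large $T$.

*Step 4: The likelihood ratio.* On $E$, let $\bar a$ be the time average of $-\Lambda(\theta)$ over $\mathcal T$. Define $E_a=E\cap\{|a-\bar a|\le1/T\}$. By (14) and Fubini's theorem,
$$\int_{-\delta}^\delta\mathrm Q(E_a)\,\mathrm da\ge1/T.\tag{17}$$
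For each fixed $a$, the density of $\mathrm P_a$ with respect to $\mathrm Q$ is $\exp(N^a-\frac12\langle N^a\rangle)$, where
$$N^a=\int\xi^\top\mathrm d\omega,\qquad\xi=(a-a_r)\zeta-b_r\eta .$$

The quadratic variation is now bounded pathwise on $E_a$. Set
$$\hat v=\frac{-\bar a-\Lambda(\theta)}{1+C_1\varepsilon},\qquad\Delta=v-\hat v .$$
The function $\hat v$ has mean zero and $|\hat v'|\le v'$. Thus $|\hat v(r)-\hat v(T/2)|\le|v(r)|$. Averaging gives $|\hat v(T/2)|\le CT^{\alpha-1}$, and so $|\hat v|\le Cd^{\alpha-1}$.

Both $v+\hat v$ and $v-\hat v$ are nondecreasing with mean zero. By Chebyshev's integral inequality, their product has nonnegative integral. Hence $\int_{\mathcal T}\hat v^2\le\int_{\mathcal T}v^2$, which implies
$$\int_{\mathcal T}\Delta^2\le2\int_{\mathcal T}v\Delta\le4\int_{\mathcal T}v^2.\tag{18}$$

Throughout $\mathcal T$, $\|\xi\|\le Cd^{\alpha-1}$. The set $\mathcal T\setminus\mathcal B$ therefore contributes at most $C\varepsilon^\beta T^\beta$ to $\langle N^a\rangle$. Write $\sigma_1=\sigma(\theta_1)$ and $J_1=J(\theta_1)$. On $\mathcal B$, for large $T$,
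$$\xi=\Delta\zeta+(q+1)\sigma_1^{-2}v\eta+O(\varepsilon d^{\alpha-1}).$$

Expand the square using $\zeta^\top\eta=-1$. On $\mathcal B$, the suprema and variations of $\Delta^2$ and $v^2$ are at most $C_\varepsilon T^{2\alpha-2}$. By (16) and (14), replacing $\|\zeta\|^2$ and $\|\eta\|^2$ by $J_1$ and $\sigma_1^2$ changes the integral by at most $C\varepsilon T^\beta+o(T^\beta)$. The resulting integrand is nonnegative because $J_1\sigma_1^2\ge1$, so the integral can be extended to $\mathcal T$. This gives
$$\langle N^a\rangle\le\int_{\mathcal T}\Big(J_1\Delta^2-\frac{2(q+1)}{\sigma_1^2}v\Delta+\frac{(q+1)^2}{\sigma_1^2}v^2\Big)\mathrm dr+C\varepsilon^\beta T^\beta .$$
By (18), the integral is at most $(q+1)^2\Gamma(\theta_1)\int_{\mathcal T}v^2$. By (13), on $E_a$,
$$\tfrac12\langle N^a\rangle\le S\,T^\beta,\qquad S:=I_q\gamma^\alpha\bar\Gamma+C\varepsilon^\beta .\tag{19}$$

*Step 5: Conclusion.* For each fixed $a$, (2) and (19) give
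$$\mathrm Q\big(E_a\cap\{N^a\le-\varepsilon T^\beta\}\big)\le \mathrm e^{-\varepsilon^2T^\beta/(4S)}.$$
Together with (17), this yields
$$\int_{-\delta}^\delta\mathrm P_a(E_a)\,\mathrm da\ge \mathrm e^{-(S+\varepsilon)T^\beta}\Big(\frac1T-2\delta\, \mathrm e^{-\varepsilon^2T^\beta/(4S)}\Big).$$
On $E_a$, after an elapsed time $T-2r_0$, the state satisfies $\theta\in K$ and $Y\in[\ell/2,2\ell]$. By Lemma 2, it then reaches radius $\lambda$ with a probability bounded below independently of $T$ and $a$. Take $T=t+C\ell^{1/\alpha}$, so that $T-2r_0\ge t$. Letting $t\to\infty$ and then $\varepsilon\to0$ proves (12). ∎

The obstruction also holds for individual plants.

**Corollary 1.** *Let Assumption 1 hold, and let the controller have order $q_0>1$. Suppose Assumption 3 holds with $f+ax$ in place of $f$ for every $a$ in an open interval $\mathcal I$. Fix $\lambda>0$ and $\mu>\max\{0,(3-q_0)/(1+q_0)\}$. Then, for all $a\in\mathcal I$ outside a meager set,*
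$$\limsup_{t\to\infty}t^{-\mu}\log\vartheta_a(t,\lambda)=0 .$$
*The value $\mu=1$ is always allowed. If $h$ is locally Hölder, every $\mu>0$ is allowed.*

*Proof:* By (9) and Fatou's lemma, $a\mapsto\vartheta_a(t,\lambda)$ is lower semicontinuous. For $j\in\mathbb N$, the set
$$\{a\in\mathcal I:\ \vartheta_a(t,\lambda)\le \mathrm e^{-t^\mu/j}\text{ for all }t\ge j\}$$
is therefore closed in $\mathcal I$. Choose $1<q<\min(q_0,3)$ with $\beta<\mu$. Theorem 1 shows that each of these sets has empty interior. Their union is meager and contains every exceptional $a$. ∎

### B. Matching Upper Bounds

In this subsection $\kappa=-kx$, and $\Lambda_0$, $\sigma$, and $J$ are the values at $Df(0)$. Write $M=\int\eta^\top\mathrm d\omega$, so that
$$\mathrm dY=(k-a-\Lambda_0+\rho)\,\mathrm dt+\mathrm dM,\qquad|\rho|\le Cm^3,\qquad|Y_+-1/m|\le C.\tag{20}$$

**Lemma 4.** *Let Assumptions 1 and 2 hold, and use (7) or (8). Then solutions are global and the weights converge almost surely. Uniformly in $|a|\le1$:*

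*(a) For $T\ge1$, on the event $\mathcal E_T=\{Y_T\le\sqrt T,\ \max_{[0,T]}|M|\le T\}$, one has $\int_0^Tm^3\,\mathrm dr\le C\sqrt T$.*

*(b) For each $\lambda>0$, with the sum taken over integers,*
$$\vartheta_a(t,\lambda)\le\sum_{T\ge\lfloor t\rfloor}\mathrm P_a(Y_T\le\sqrt T)+C\mathrm e^{-ct}.$$

*Proof:* See the Appendix.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and use (7) with $1<q<3$. Then $k$ converges and $x\to0$ almost surely. For every $\lambda>0$,*
$$\limsup_{t\to\infty}\ t^{-\beta}\log\sup_{|a|\le1}\vartheta_a(t,\lambda)\le-\frac{I_q\gamma^\alpha}{\sigma^2}.\tag{21}$$

*Proof:* Fix $\varepsilon\in(0,1/2)$. Let $g$ be continuous and compactly supported in $(0,1)$, with $0\le g\le y^{-q}$. Let $w$ solve $w''=-qg$ with $w(0)=w(1)=0$. The Green representation gives $0\le w\le y$, and $w\uparrow y$ as $g\uparrow y^{-q}$. By Lemma 3 and monotone convergence, $g$ can be chosen so that
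$$\int_0^1w'^2=q\int_0^1gw\le D,\qquad\int_0^1g^{\frac q{q+1}}w^{\frac1{q+1}}\ge(1-\varepsilon)\frac Dq.\tag{22}$$

It will be shown that $\mathcal E_T$ forces a large value of the single stochastic integral
$$N=\int_0^Tw'(r/T)\,\mathrm dM_r .$$
Below, $g$, $w$, and $w'$ are evaluated at $r/T$. Substituting (20) and integrating by parts gives
$$N=\int_0^T\Big(\frac{qg}TY+\gamma Tw\,m^q\Big)\mathrm dr+w'(1)Y_T-w'(0)Y_0-\int_0^Tw'\rho\,\mathrm dr .$$
The unknown constant $a+\Lambda_0$ drops out because $w(0)=w(1)=0$.

On $\mathcal E_T$, the last three terms total at least $-C\sqrt T$, by Lemma 4(a) and $w'(1)\le0$. Also $Y\ge-CT$ on $[0,T]$, and $m\ge c$ wherever $Y\le0$. Lemma 4(a) therefore gives $\int_0^TY_-\,\mathrm dr\le CT^{3/2}$. Since $Y\ge1/m-C-Y_-$,
$$N\ge\int_0^T\Big(\frac{qg}{Tm}+\gamma Tw\,m^q\Big)\mathrm dr-C\sqrt T .$$
The weighted arithmetic–geometric mean inequality eliminates the state:
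$$\frac{qg}{Tm}+\gamma Tw\,m^q\ge(q+1)\Big(\frac gT\Big)^{\frac q{q+1}}(\gamma Tw)^{\frac1{q+1}}.$$
Because $\alpha>1/2$, (22) shows that on $\mathcal E_T$, for large $T$,
$$N\ge(1-2\varepsilon)\frac{q+1}qD\,\gamma^{\alpha/2}T^\alpha.\tag{23}$$

Next, (11) with $W=\|\eta\|^2-\sigma^2$ gives
$$\int_0^Tw'^2W\,\mathrm dr=\int_0^Tw'^2\,\mathrm d\chi-\int_0^Tw'^2\,\nabla\chi^\top G\,\mathrm d\omega+O\Big(\int_0^Tm^3\,\mathrm dr\Big).$$
The first term on the right is $O(1)$ by integration by parts. The second has quadratic variation at most $CT$. The third is $O(\sqrt T)$ on $\mathcal E_T$. By (2), outside an event of probability $C\mathrm e^{-cT}$, the event $\{Y_T\le\sqrt T\}$ implies both (23) and
$$\langle N\rangle\le(1+\varepsilon)\sigma^2DT .$$
Applying (2) to $N$ and using Lemma 3 yields
$$\mathrm P_a(Y_T\le\sqrt T)\le\exp\Big(-\frac{(1-2\varepsilon)^2}{1+\varepsilon}\,\frac{I_q\gamma^\alpha}{\sigma^2}\,T^\beta\Big)+C\mathrm e^{-cT},$$
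uniformly in $|a|\le1$. Lemma 4(b) and $\varepsilon\to0$ give (21). Since the risk tends to zero for every $\lambda$, $x\to0$ almost surely. ∎

**Corollary 2.** *Let Assumptions 1 and 2 hold, let $1<q<3$, and suppose*
$$J\sigma^2\le q+1.\tag{24}$$
*For $k(0)<\Lambda_0$, $0<\delta\le1$, and $\lambda>0$, the law (7) satisfies*
$$\log\int_{-\delta}^\delta\vartheta_a(t,\lambda)\,\mathrm da\ \sim\ -\frac{I_q\,\gamma^{2/(1+q)}}{\sigma^2}\;t^{\frac{3-q}{1+q}} .$$
*No scalar damping controller of order $q$ and rate $\gamma$ that satisfies Assumption 3 has a better constant. Both statements also hold with the supremum over $|a|\le\delta$ in place of the integral.*

*Proof:* Under (24), $\bar\Gamma=\sigma^{-2}$ for scalar damping. The law (7) satisfies Assumption 3 by Theorem 2. Combine (12) and (21). ∎

Condition (24) always holds for $n=1$, where $J\sigma^2=1$. In any dimension, $J\sigma^2=1$ when $Df(0)$ is a multiple of $I$ and $G_0G_0^\top$ is a constant multiple of $\|x\|^2I$. By continuity, (24) holds on an open set of linearizations.

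Exponential decay, which Corollary 1 excludes at every order above one, is possible at order one.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and use (8). Then $k$ and $\nu$ converge and $x\to0$ almost surely. For every $\lambda>0$ there are $c,C>0$ such that*
$$\sup_{|a|\le1}\vartheta_a(t,\lambda)\le C\mathrm e^{-ct}.$$

*Proof:* Fix $\varepsilon\in(0,1/36]$ with $2560\varepsilon^2\le\gamma$. Suppose that $T$ is large, $Y_T\le\sqrt T$, and $\max_{[0,T]}|M|\le\varepsilon T$. A contradiction will follow.

The function $U(r)=Y_0+\int_0^r(k-a-\Lambda_0)\,\mathrm ds$ is convex. By (20) and Lemma 4(a), $|Y-U|\le2\varepsilon T$ on $[0,T]$. Hence $U\le3\varepsilon T$ at both endpoints, and by convexity on all of $[0,T]$. It follows that $Y\le5\varepsilon T$ and
$$m\ge m_*:=\frac1{6\varepsilon T}\quad\text{on }[0,T].$$

While $\nu^2>m_*$, one has $\dot\nu\le-m_*$. Thus $\nu^2\le m_*$ by time $6\varepsilon T$, and afterwards $(1/\nu)'=1$. So $\nu\le m_*/2$ from time $18\varepsilon T\le T/2$ onward. Therefore $U''=\dot k\ge\gamma/(12\varepsilon T)$ on $[T/2,T]$. For $r\in[5T/8,7T/8]$, this gives
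$$Y_r\le5\varepsilon T-\frac{\gamma}{24\varepsilon T}\Big(r-\frac T2\Big)(T-r)\le\Big(5\varepsilon-\frac\gamma{512\varepsilon}\Big)T\le0 .$$
Then $m\ge c$ on an interval of length $T/4$, contradicting Lemma 4(a).

Consequently, by (2),
$$\mathrm P_a(Y_T\le\sqrt T)\le\mathrm P_a\big(\max\nolimits_{[0,T]}|M|>\varepsilon T\big)\le2\mathrm e^{-cT}$$
for large $T$. Lemma 4 gives the bound on the risk and the convergence of the weights. As before, $x\to0$ follows. ∎

## VI. Example

Consider $\mathrm dx=(ax+u)\,\mathrm dt+\sigma x\,\mathrm d\omega$ with $\sigma>0$ and $u=-kx$. Let $a$ range over a bounded open interval $\mathcal I\subset(k(0)+\sigma^2/2,\infty)$, so that the initial gain is destabilizing.

In the design of [1], keep only the damping network, take it to be a single adjustable constant, and omit forgetting and projection. The resulting law is $\dot k=\gamma x^2$. The function $V=\gamma x^2+(k-a-\sigma^2/2-1)^2$ satisfies $\mathcal LV=-2\gamma x^2$. Hence $k$ is bounded and $x\to0$ almost surely [2]. Nevertheless, Corollary 1 shows that for generic $a\in\mathcal I$ the risk obeys no bound $C\exp(-ct^\mu)$ with $\mu>0$.

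Now replace $x^2$ by $m(x)^2$. Since $B_2=\pi/2$, Corollary 2 gives
$$\log\int_{\mathcal I}\vartheta_a(t,\lambda)\,\mathrm da\ \sim\ -\frac9{2\sigma^2}\Big(\frac{\pi\gamma}2\Big)^{2/3}t^{1/3}.$$
The extremal path of $-\log|x|$ is a rescaling of the radial Kepler orbit $y''=-2/y^2$. No controller of order two and rate $\gamma$ that satisfies Assumption 3 at a point of $\mathcal I$ improves this constant. Finally, the law (8) gives exponential decay uniformly on $\mathcal I$.

## VII. Conclusion

Under nondegenerate vanishing noise, the behavior of the update law at zero error limits the decay of the escape risk, regardless of network size. For plants of linear growth that require adaptation, the best decay at order $1<q<3$ is $\exp(-\Theta(t^{(3-q)/(1+q)}))$, and order one permits exponential decay.

The optimal constant is established only for scalar damping under (24), which covers all controllers (6) for scalar plants. No matching upper bound is claimed for $q\ge3$. The analysis assumes exact state measurements. It does not cover degenerate noise, time-varying covariance, or adaptive biases that move the equilibrium.

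## Appendix

### Proof of Lemma 1

The corrector in $Y$ is $\mathcal C^1$ in $\theta$ with values in $\mathcal C^{2,1/2}$. By homogeneity, for $\theta\in K$,
$$\|\nabla_xY\|\le C/\|x\|,\qquad\|\nabla_x^2Y\|\le C/\|x\|^2,\qquad\|\nabla_\theta Y\|\le C .$$
Taylor's theorem gives $f+\kappa-A(\theta)x=O(\|x\|^2)$ and $G-G_0=O(\|x\|^2)$. Itô's formula, together with $\mathcal L_AY_A=-\Lambda(A)$ and $x^\top\nabla_xY=-1$, yields (10) with $|\rho|\le C(\|x\|+\|h\|)\le Cm^q$. Assumption 1 gives $c\|x\|^2I\le GG^\top\le C\|x\|^2I$ for $\|x\|\le1$, which bounds $\eta$ and $\zeta$.

Up to $O(\|x\|)$, the functions $\|\eta\|^2$ and $\|\zeta\|^2$ equal $\|G_0^\top\nabla_xY\|^2$ and $\|G_0^+x\|^2$. Solve (5) for each of these. The same calculation, now with $x^\top\nabla_x\chi=0$, gives (11).

If $\kappa=-kx$, the correctors do not depend on the weights, and $\kappa$ contributes no remainder. Assumption 2 then bounds the diffusion coefficients of $Y$ and $\chi$ globally. It also bounds the remainders not involving $\zeta$ by $C\min(\|x\|,1)\le Cm^3$. ∎

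### Proof of Lemma 2

Write $\mathcal R=[R_1,R_2]$. Stop when $\|x\|$ leaves $(R_1/2,2R_2)$ or when $\theta$ has moved by $\varepsilon$. The latter takes at least a fixed time $t_1>0$. Before stopping, $\zeta$ and the coefficients of $\log\|x\|$ are bounded.

Replace $a$ by a large constant whose sign points toward the target radius. This changes the drift of $\log\|x\|$ by a large constant and leaves its diffusion bounded. By (2), the target is then reached before $t_1$ and before stopping with probability at least $1/2$, uniformly in the initial state. On $[0,t_1]$, the density of this stopped law with respect to $\mathrm P_a$ has uniformly bounded second moment. The Cauchy–Schwarz inequality gives the claim. ∎

### Proof of Lemma 3

For $H>0$, let $y$ increase from $0$ to $H$ according to
$$y'^2=\frac{2q}{q-1}\big(y^{1-q}-H^{1-q}\big),\tag{25}$$
and then continue it by reflection. It solves $y''=-qy^{-q}$. The substitution $z=(y/H)^{q-1}$ shows that the ascent takes time $H^{(q+1)/2}B_q/\sqrt{2q(q-1)}$. This equals $1/2$ when
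$$H^{q+1}=\frac{q(q-1)}{2B_q^2}.$$

By (25), the derivative of $y^{(q+1)/2}$ has a positive limit at $0$. This gives the stated bounds, and $yy'\to0$ at both endpoints. Integration by parts then gives $D=q\int_0^1y^{1-q}$. Integrating (25) gives
$$D=\frac{2D}{q-1}-\frac{2q}{q-1}H^{1-q}.$$
Hence $D=2qH^{1-q}/(3-q)$, and $(q+1)^2D/(2q^2)$ is the constant in (3). ∎

### Proof of Lemma 4

For both laws, $0\le\dot k\le\gamma$. For (8), also $1/(1+t)\le\nu\le1$, and $\nu$ is nonincreasing. By (20), the drift of $Y$ lies between $-C$ and $C(1+t)$, and its diffusion is bounded. Thus solutions are global and $M_t=o(t)$ almost surely.

If $k\to\infty$, then $Y_t/t\to\infty$, so $m=o(1/t)$. For (7), this makes $\dot k$ integrable. For (8), it makes $\dot k$ eventually zero. Both conclusions are contradictions, so $k$ converges.

For (a), put $k_*=k(T)-k(0)$. Since $0\le\dot k\le\gamma$,
$$\int_0^T(k-k(0))\,\mathrm dr\ge\frac{k_*^2}{2\gamma}.$$
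On $\mathcal E_T$, (20) bounds the left side by $CT$, so $k_*\le C\sqrt T$. For (7), $m^3\le\dot k/\gamma$. For (8), considering $m<\nu$ and $m\ge\nu$ separately gives $m^3\le m^2\le2\dot k/\gamma-\dot\nu$. Integration proves (a).

For (b), $\|x\|\ge\lambda$ implies $Y\le C$. Suppose this happens during $[T,T+1]$ although $Y_T>\sqrt T$. Since the drift of $Y$ is bounded below, $M$ must fall by at least $\sqrt T-C$ during that interval. By (2), this has probability at most $C\mathrm e^{-cT}$. Summing over integers $T\ge\lfloor t\rfloor$ proves (b). ∎
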